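# Description Logics Meet the McKinsey Axiom — Encoding Second-Order Logic below the First Inaccessible Cardinal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the second-order semantics, the concept variables in a Description Logic axiom range over all subsets of the domain. The standard example of such an axiom without a first-order counterpart is the McKinsey axiom $\forall r.\exists r.X\sqsubseteq\exists r.\forall r.X$. Entailment from this axiom alone is known to be decidable. We show that ordinary $\mathcal{ALC}$ axioms change the picture completely.

We construct one finite $\mathcal{ALC}$ ontology, with a single role and no variables, and translate every second-order sentence $\varphi$ into a concept. This concept is satisfiable with respect to the ontology and the McKinsey axiom exactly if $\varphi$ has a model smaller than every inaccessible cardinal. Consequently, subsumption is not semi-decidable, and is not even definable in arithmetic of any finite order. One particular subsumption is equivalent to the continuum hypothesis. If there is no inaccessible cardinal, subsumption is many-one equivalent to validity in full second-order logic.

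## 1. Introduction and Motivation

Most Description Logics (DLs) are carefully chosen fragments of first-order logic. Hirschbrunn and Kazakov [8] asked whether something useful and decidable lies outside. They admit *concept variables* in axioms and read them in two ways. Under the *schema semantics*, an axiom stands for all its instances by concepts of some language. Under the *second-order semantics*, it must hold for all subsets of the domain. They identify a fragment of $\mathcal{EL}$ with variables on which the two readings agree, and a tractable part of it; later work adds parameterised concepts [9]. That fragment, however, still translates into first-order logic.

Their example of an axiom that does not is the *McKinsey axiom*
$$\mu:\qquad \forall r.\exists r.X\sqsubseteq\exists r.\forall r.X .$$
If $r$ relates a body to its members, then $\mu$ says that, however a vote $X$ goes, every body has a member whose own members vote unanimously. This example leads them to ask whether second-order entailment for $\mathcal{ALC}$ is even semi-decidable.

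For unrestricted axioms, a negative answer follows from a theorem of Thomason [14] (see also [10]). He reduced second-order logic to the consequences of a modal axiom constructed for that purpose. This leaves open the question that matters for the design of a DL: can *simple* second-order axioms be added to ordinary ontologies?

The McKinsey axiom is the natural first candidate. It has one role and one variable, and the variable occurs only at depth two. Fine [4] proved that its modal logic has the finite model property. So for $\mu$ alone, entailment is decidable and the two semantics coincide. The axiom is also known not to be first-order definable [1, 5], canonical [6] or compact [15], and checking it in a finite structure is coNP-complete [2]. For other frame conditions, global axioms can destroy decidability [7]. None of these results determines how hard it is to reason with $\mu$ and an ontology.

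We show that $\mu$, together with one fixed ordinary ontology, encodes second-order logic over all structures below the first inaccessible cardinal (Theorem 2). Entailment is therefore harder than truth in arithmetic of any fixed finite order, and no recursively enumerable choice of $\mathcal{SROIQ}$ instances of $\mu$ captures it. Unlike Thomason's theorem, ours has a bound on cardinalities. The bound is void if there is no inaccessible cardinal, and we do not know whether it can be removed otherwise.

The main idea is to read a set of successors as a clause, and $\mu$ as the statement that a set of clauses is unsatisfiable. We first show that $\mu$ simulates a large class of such statements, which we call *tests* (Section 3). A test can demand more successors, but it cannot directly demand that a role is functional or that two elements differ. We therefore design a universe of objects in which membership and inequality can be verified using only upper bounds on components (Section 4). Tests then force every representation of an object to be complete, and a descent on cardinalities supplies witnesses for existential quantifiers (Section 5). We work in ZFC.

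## 2. The Two Semantics and the McKinsey Axiom

We begin with the definitions of [8], for the base logic $\mathcal{ALC}$.

**Definition 1 (Syntax and Semantics).** $\mathcal{ALCX}$ concepts are built from concept names and concept variables using $\top,\bot,\neg,\sqcap,\sqcup,\exists q$ and $\forall q$, where $q$ is a role name. An *ontology* is a set of axioms $C\sqsubseteq D$. An expression without variables is *ground*.

An interpretation is a *model* of an axiom if the axiom holds for every valuation of its variables by subsets of the domain. We write $\mathcal K\models^2\alpha$ if every model of $\mathcal K$ is a model of $\alpha$. A ground concept $C$ is *satisfiable* w.r.t. $\mathcal K$ if $\mathcal K\not\models^2 C\sqsubseteq\bot$.

For a set $H$ of ground concepts and a ground axiom $\alpha$, we write $\mathcal K\models^*_H\alpha$ if $\alpha$ follows classically from the instances of $\mathcal K$ by concepts from $H$.

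In a given interpretation we identify concepts with their extensions, and we write sets in the place of variables. The set of $q$-successors of $x$ is $q[x]$, and $\forall s^n$ abbreviates $n$ copies of $\forall s$.

A set $Y$ *splits* a set $U$ if $U$ meets both $Y$ and its complement. Thus $\mu$ says that for all $x$ and $Y$ there is a $y\in r[x]$ such that $Y$ does not split $r[y]$. The following fact is classical [3, 12].

**Lemma 1.** *Let $\kappa\ge2$ be a cardinal. Given $\kappa$ sets with at least $\kappa$ elements each, there is a set that splits all of them.*

*Proof.* If $\kappa$ is infinite, treat the sets in order type $\kappa$. From each choose two elements not used before, and put exactly one of them into $Y$.

If $\kappa$ is finite, shrink each set to $\kappa$ elements and choose $Y$ uniformly at random. Each set is unsplit with probability $2^{1-\kappa}$. These $\kappa$ events overlap, so their union has probability less than $\kappa2^{1-\kappa}\le1$. ∎

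**Example 1.** Every model of $\mu$ has an element with exactly one $r$-successor. Indeed, choose $x$ with $\kappa=|r[x]|$ minimal. Then $\kappa\geq1$. If $\kappa\ge2$, Lemma 1 splits $r[y]$ for all $y\in r[x]$, which contradicts $\mu$.

So $\mu$ can force a singleton to occur *somewhere*. We shall use this with additional roles and variables, in axioms of the following shape.

**Definition 2 (Test).** A *literal* is a variable or its negation. A *test* is an axiom
$$A\ \sqsubseteq\ \bigsqcup_{i\in I}\exists p_i.\Big(B_i\sqcap\mathop{\Large\sqcap}_{q\in Q_i}\forall q.L_{iq}\Big),\tag{1}$$
where $A$ and $B_i$ are ground, $I$ is finite, the $Q_i$ are finite sets of roles, and the $L_{iq}$ are literals. A *test ontology* is a finite set of tests and ground axioms.

We also call an axiom a test if it takes the form (1) after moving conjuncts to the right side and distributing over $\sqcup$. In particular, a conjunct $\forall p.\exists q.Y$ on the left becomes the disjunct $\exists p.\forall q.\neg Y$.

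**Example 2.** The axiom $A\sqsubseteq\exists p.(\forall q.Y\sqcap\forall q'.\neg Y)$ is a test. Suppose that all $p$-successors of $x\in A$ divide the same set $U$ into their $q$-successors and their $q'$-successors. Then the test forces every division of $U$ to occur. Power sets of this kind already appear in van Benthem's proof that $\mu$ is not first-order definable [1].

## 3. What the McKinsey Axiom Can Simulate

In this section we reduce every test ontology to $\mu$, passing through tests with one role and one variable.

**Definition 3 (Simulation, Pure Ontology).** An ontology $\mathcal K'$ *simulates* $\mathcal K$ if there is a computable map $C\mapsto C'$, between ground concepts over their respective signatures, such that $C$ is satisfiable w.r.t. $\mathcal K$ iff $C'$ is satisfiable w.r.t. $\mathcal K'$.

Fix a role $s$. The *pure test* $(D,P_0,P_1,F_0,F_1)$, given by five ground concepts, is the axiom
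$$D\sqsubseteq\exists s.(P_0\sqcap\forall s.\neg\tilde X)\sqcup\exists s.(P_1\sqcap\forall s.\tilde X),\qquad\text{where }\tilde X=(X\sqcap\neg F_0)\sqcup F_1 .$$
A *pure ontology* is a finite set of pure tests and ground axioms with $s$ as the only role. Its ground axioms must entail $P_0\sqcap P_1\sqsubseteq\bot$ and $F_0\sqcap F_1\sqsubseteq\bot$ for each of its tests.

The next two proofs follow the same plan. We choose a fresh concept name $N$ and a translation $C\mapsto C^\sharp$, which replaces roles by definable paths that end in $N$. Each ground axiom $C\sqsubseteq D$ of $\mathcal K$ becomes $N\sqcap C^\sharp\sqsubseteq D^\sharp$.

A model of $\mathcal K'$ with $N\ne\emptyset$ then *decodes* to an interpretation with domain $N$, in which $C$ has the extension $N\sqcap C^\sharp$. We show that every decoded interpretation is a model of $\mathcal K$, and that every model of $\mathcal K$ is obtained in this way. The map $C\mapsto N\sqcap C^\sharp$ is then a simulation.

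**Lemma 2.** *Every pure ontology $\mathcal K$ is simulated by $\mathcal T\cup\{\mu\}$ for some finite ground ontology $\mathcal T$ with $r$ as the only role.*

*Proof.* Translate $\exists s.C$ as $\exists r.(N\sqcap C^\sharp)$, and $\forall s$ dually. Let $\Pi$ be the set of pure tests of $\mathcal K$. For $\pi=(D,P_0,P_1,F_0,F_1)\in\Pi$, take a fresh concept name $V_\pi$ and put
$$Z_\pi=(N\sqcap F_0^\sharp)\sqcup(\neg N\sqcap\neg V_\pi),\qquad O_\pi=(N\sqcap F_1^\sharp)\sqcup(\neg N\sqcap V_\pi).$$
Besides the translated ground axioms, $\mathcal T$ contains for every $\pi$
$$N\sqcap D^\sharp\sqsubseteq\forall r.\big(N\sqcup(\exists r.Z_\pi\sqcap\exists r.O_\pi)\big),\tag{2}$$
$$N\sqsubseteq(P_1^\sharp\sqcup\exists r.Z_\pi)\sqcap(P_0^\sharp\sqcup\exists r.O_\pi).\tag{3}$$

*Decoding.* Let $x\in N\sqcap D^\sharp$ and $X\subseteq N$. The set $Y=\tilde X\cup O_\pi$ is disjoint from $Z_\pi$, and $Y\cap N=\tilde X$. By $\mu$, there is a $y\in r[x]$ such that $Y$ does not split $r[y]$. By (2), $y\in N$.

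If $r[y]\subseteq Y$, then $y\in P_1^\sharp$ by (3), and $s[y]\subseteq\tilde X$. Otherwise $r[y]\cap Y=\emptyset$, so $y\in P_0^\sharp$ and $s[y]\cap\tilde X=\emptyset$. Hence $\pi$ holds.

*Encoding.* Take a model of $\mathcal K$ and let $N$ be its domain. Add a *constant* $k_b$ for every $b\subseteq\Pi$. Then close the domain under adding a *guard* $g_{b,U}$ for every $b\subseteq\Pi$ and every finite set $U$ of elements that contains a constant. Put $r[k_b]=\{k_b\}$ and $r[g_{b,U}]=U$. Both $k_b$ and $g_{b,U}$ belong to $V_\pi$ iff $\pi\in b$. As $\sharp$ ignores successors outside $N$, this already determines $Z_\pi$ and $O_\pi$.

For $x\in N$, let $\Pi_x$ be the set of tests whose concept $D$ contains $x$. Call a finite set $U$ *admissible for $x$* if it contains a constant and meets both $Z_\pi$ and $O_\pi$ for every $\pi\in\Pi_x$. The set $\{k_\emptyset,k_\Pi\}$ is always admissible. Put
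$$b_x=\{\pi\mid x\in P_1\text{ of }\pi\},\qquad b'_x=\{\pi\mid x\notin P_0\text{ of }\pi\}.$$
Let $r[x]$ consist of $s[x]$ and all guards $g_{b_x,U}$ and $g_{b'_x,U}$ with $U$ admissible for $x$. Then $\mathcal T$ holds. Constants and guards satisfy $\mu$, because they have a constant as a successor.

It remains to check $\mu$ at $x\in N$ for a set $Y$. We may assume that $Y$ splits all admissible sets, since otherwise a guard is the required successor. Replacing $Y$ by its complement if necessary, we have $k_\Pi\in Y$ and $k_\emptyset\notin Y$. Now use the following admissible sets in turn.

- The set $\{k_\emptyset\}\cup\{k_{\{\pi\}}\mid\pi\in\Pi_x\}$ gives a $\pi\in\Pi_x$ with $k_{\{\pi\}}\in Y$.
- The set $\{k_{\{\pi\}},k_{\Pi\setminus\{\pi\}}\}$ gives $k_{\Pi\setminus\{\pi\}}\notin Y$.
- For $v\in Z_\pi$, the set $\{k_\Pi,k_{\{\pi\}},v\}$ gives $v\notin Y$.
- For $v\in O_\pi$, the set $\{k_\emptyset,k_{\Pi\setminus\{\pi\}},v\}$ gives $v\in Y$.

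Thus $X=Y\cap N$ satisfies $\tilde X=X$, and $\pi$ yields a successor $y\in s[x]$ of one of two sorts. If $y\in P_1$ and $s[y]\subseteq Y$, then $\pi\in b_y\cap b'_y$, so all guards in $r[y]$ lie in $O_\pi\subseteq Y$. If $y\in P_0$ and $s[y]\cap Y=\emptyset$, then $\pi\notin b_y\cup b'_y$, so they all lie in $Z_\pi$. In both cases $Y$ does not split $r[y]$. ∎

To handle several roles and variables, we replace each edge by a path of length three. An occurrence of a literal is represented by a path of length four, and auxiliary elements tie together paths that have the same end point.

**Lemma 3.** *Every test ontology $\mathcal K$ is simulated by a pure ontology.*

*Proof.* Give the disjuncts of all tests of $\mathcal K$ distinct indices $i$. A *track* is a role $q$ of $\mathcal K$, a pair $iq$ with $q\in Q_i$, or a literal over the variables of $\mathcal K$. For a track $a$ of the last two sorts, $L_a$ denotes $L_{iq}$ or the literal itself. A *link* is a pair of tracks of one of two forms:

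- a *positive* link $(iq,\bar L_{iq})$, where $\bar L$ is the literal complementary to $L$;
- a *negative* link $(Y,\neg Y)$, where $Y$ is a variable.

We use fresh concept names $N$, $U_i$, $W_i$, $E_{a,n}$ and $K_{\ell,n}$, for tracks $a$, links $\ell$ and $1\le n\le4$. For $n\le3$, the name $E_{iq,n}$ is the same as $E_{q,n}$. Put $E_{a,0}=N$ and $K_{\ell,0}=\bot$. Let $K^+_n$ and $K^-_n$ be the unions of the $K_{\ell,n}$ over positive and over negative links.

Ground axioms state that distinct fresh names are disjoint, and that
$$E_{a,n}\sqsubseteq\exists s.\top\sqcap\forall s.E_{a,n-1}.$$
Translate $\exists q.C$ as $\exists s.(E_{q,2}\sqcap\exists s.\exists s.C^\sharp)$, and $\forall q$ dually.

The pure tests are listed below. Here $\ell=(a,b)$, $2\le n\le4$, $q$ ranges over $Q_i$, and $p$ ranges over all roles of $\mathcal K$. There is one test (P5) for each test (1) of $\mathcal K$.

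| | $D$ | $P_0$ | $P_1$ | $F_0$ | $F_1$ |
|---|---|---|---|---|---|
| (P1) | $K_{\ell,1}$ | $E_{b,1}$ | $E_{a,1}$ | $\bot$ | $\bot$ |
| (P2) | $K_{\ell,n}$ | $E_{a,n}\sqcup E_{b,n}$ | $K_{\ell,n-1}$ | $\bot$ | $K_{\ell,n-2}$ |
| (P3) | $U_i$ | $\bigsqcup_q E_{q,3}$ | $N\sqcap B_i^\sharp$ | $\bot$ | $\neg\bigsqcup_q E_{q,2}$ |
| (P4) | $W_i$ | $E_{p_i,1}\sqcup\bigsqcup_q E_{iq,4}$ | $U_i$ | $\bot$ | $\bot$ |
| (P5) | $N\sqcap A^\sharp$ | $K_4^+\sqcup\bigsqcup_p E_{p,2}$ | $K_4^-\sqcup\bigsqcup_{i\in I}W_i$ | $K_3^+$ | $K_3^-\sqcup\bigsqcup_{i\in I}U_i$ |

*Decoding.* We first claim that, for every $Z\subseteq N$ and every link $\ell=(a,b)$, each element of $K_{\ell,n}$ has a successor in
$$H_n=(E_{a,n}\sqcap\forall s^n.Z)\sqcup(E_{b,n}\sqcap\forall s^n.\neg Z).$$
For $n=1$, this is (P1) with $X=Z$. For $n>1$, apply (P2) with $X=\neg H_{n-1}$. The induction hypothesis excludes the second disjunct, and the first gives a successor in $H_n$.

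Now fix a test (1), a valuation in $N$, and $x\in N\sqcap A^\sharp$. Let $G_p$ be the set of $y\in N$ that satisfy $B_i\sqcap\mathop{\large\sqcap}_{q\in Q_i}\forall q.L_{iq}$ in the decoded interpretation, for some $i\in I$ with $p_i=p$. Suppose that the test fails at $x$. Then, for every $p$, no $p$-successor of $x$ lies in $G_p$. Apply (P5) with
$$X_1=\bigsqcup_p(E_{p,1}\sqcap\forall s.\neg G_p)\ \sqcup\ \bigsqcup_a(E_{a,4}\sqcap\forall s^4.L_a),$$
where $a$ ranges over the tracks for which $L_a$ is defined. Three kinds of successors of $x$ cannot be the witness.

- Each successor of $x$ in $E_{p,2}$ has a successor in $\tilde X_1$, by our supposition.
- Each element of $K_4^+$ has a successor in $\tilde X_1$, by the claim with $Z=L_{iq}$.
- Each element of $K_4^-$ has a successor outside $\tilde X_1$, by the claim with $Z=N\setminus Y$.

So there are $i\in I$ and $w\in W_i$ with $s[w]\subseteq\tilde X_1$. Apply (P4) at $w$ with
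$$X_2=(N\setminus G_{p_i})\sqcup\bigsqcup_{q\in Q_i}(E_{q,3}\sqcap\forall s^3.L_{iq}).$$
Each $P_0$-successor of $w$ lies in $X_1$, and so has a successor in $X_2$. Hence there is a $u\in U_i$ with $s[u]\subseteq X_2$.

Finally, apply (P3) at $u$ with $X_3=\bigsqcup_{q\in Q_i}(E_{q,2}\sqcap\forall s^2.L_{iq})$. Each $P_0$-successor of $u$ has a successor in $X_3$. Hence there is a $y\in s[u]$ in $N\sqcap B_i^\sharp$ whose successors in $E_{q,2}$, for $q\in Q_i$, all lie in $X_3$. This means $y\in G_{p_i}$, contrary to $y\in X_2$.

*Encoding.* Take a model of $\mathcal K$ and let $N$ be its domain. For all $z\in N$ and $y\in B_i$, add elements
$$e_{a,n,z}\in E_{a,n},\qquad k_{\ell,n,z}\in K_{\ell,n},\qquad u_{i,y}\in U_i,\qquad w_{i,y}\in W_i .$$
Here $e_{a,0,z}=z$, and $e_{iq,n,z}=e_{q,n,z}$ for $n\le3$. The $s$-successors are as follows.

- $e_{a,n,z}$, for $n\geq1$, has the single successor $e_{a,n-1,z}$.
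- $k_{(a,b),n,z}$ has the successors $e_{a,n,z}$, $e_{b,n,z}$ and, if $n>1$, $k_{(a,b),n-1,z}$.
- $u_{i,y}$ has the successors $y$ and $e_{q,3,z}$, for $q\in Q_i$ and $z\in q[y]$.
- $w_{i,y}$ has the successors $u_{i,y}$, $e_{p_i,1,y}$ and $e_{iq,4,z}$, for $q\in Q_i$ and $z\in q[y]$.
- $x\in N$ has the successors $e_{p,2,z}$ for $z\in p[x]$, all $w_{i,y}$, and all $k_{\ell,4,z}$.

This interpretation decodes to the given model, and the ground axioms and (P1) clearly hold.

The tests (P2)–(P4) hold for a common reason. The element in question has a successor $v\in P_1$. Every successor of $v$ outside $F_1$ is the only successor of one of the element's $P_0$-successors. So either the first disjunct holds, or $v$ witnesses the second.

For (P5), take $x\in A$ and a set $X$. Suppose that no successor $e_{p,2,z}$ or $k_{\ell,4,z}$ of $x$ is a witness. Then:

- $e_{p,1,y}\in X$ for all $y\in p[x]$;
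- for all $z$ and $iq$, at least one of $e_{iq,4,z}$ and $e_{\bar L_{iq},4,z}$ is in $X$;
- for all $z$ and $Y$, at most one of $e_{Y,4,z}$ and $e_{\neg Y,4,z}$ is in $X$.

Give each variable $Y$ the value $\{z\mid e_{Y,4,z}\in X\}$. If $z\in L_{iq}$, then $e_{\bar L_{iq},4,z}\notin X$, and so $e_{iq,4,z}\in X$. The test (1) provides $i\in I$ and $y\in p_i[x]\cap B_i$ with $q[y]\subseteq L_{iq}$ for all $q\in Q_i$. All successors of $w_{i,y}$ then lie in $\tilde X$. ∎

Composing the two simulations gives the result of this section.

**Theorem 1.** *Every test ontology is simulated by $\mathcal T\cup\{\mu\}$ for some finite ground $\mathcal{ALC}$ ontology $\mathcal T$ with $r$ as the only role.*

## 4. A Universe of Objects

We next describe the structure that our tests will talk about. It is generated from the natural numbers by sums of power sets, much like a universe in Martin-Löf's type theory [11].

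**Definition 4 (Objects).** An *object* $d$ is given by its *kind* and by a set $q(d)$ of *components* for each *data role* $q\in\{\mathsf{key},\mathsf{base},\mathsf{in},\mathsf{out}\}$. The class $\mathcal O$ of objects is generated inductively by the following table, in which a dash denotes the empty set. *Numerals* are the objects of kind $\mathsf{Zero}$ or $\mathsf{Succ}$, and *blocks* are those of kind $\mathsf{Nat}$ or $\mathsf{Pow}$.

| kind | $\mathsf{key}$ | $\mathsf{base}$ | $\mathsf{in}$ | $\mathsf{out}$ |
|---|---|---|---|---|
| $\mathsf{Zero}$ | – | – | – | – |
| $\mathsf{Succ}$ | one numeral | – | – | – |
| $\mathsf{Sub}$ | – | one block $b$ | a subset of $\mathsf{in}(b)$ | the rest of $\mathsf{in}(b)$ |
| $\mathsf{Fam}$ | – | one block $b$ | for each $e\in\mathsf{in}(b)$, one block with key $e$ | – |
| $\mathsf{Nat}$ | one object | – | all numerals | – |
| $\mathsf{Pow}$ | one object | one $\mathsf{Fam}$ object $f$ | all numerals, and all $\mathsf{Sub}$ objects with base in $\mathsf{in}(f)$ | – |

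The *rank* of an object is the least ordinal above the ranks of its components. A class of objects is *transitive* if it is closed under components. The *size* of a block $b$ is $|\mathsf{in}(b)|$. We identify numerals with natural numbers.

Call a cardinal *accessible* if it is smaller than every (strongly) inaccessible cardinal. If there is no inaccessible cardinal, all cardinals are accessible.

**Lemma 4.** *A cardinal is accessible iff it is at most the size of some block.*

*Proof.* By induction on rank, every block is smaller than any given inaccessible cardinal.

For the converse, note that changing the key of a block does not change its size. So, given a block $b$ and blocks $b_e$ for $e\in\mathsf{in}(b)$, we can form a $\mathsf{Fam}$ object and from it a block of size at least $\sum_e2^{|\mathsf{in}(b_e)|}$. Suppose that some cardinal exceeds the sizes of all blocks. The least such cardinal is then uncountable, a strong limit and regular, hence inaccessible. ∎

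**Definition 5 (Formulas).** *Bounded formulas* are built from $x=y$ and $K(x)$, for kinds $K$, using the Boolean connectives and the quantifiers $\forall y\in q(x)$ and $\exists y\in q(x)$, where $y$ is distinct from $x$.

*Positive formulas* are built from $x=y$, $K(x)$, $\mathit{Ne}(x,y)$ and $M_q(x,y)$, using $\wedge$, $\vee$, $\forall y\in q(x)$ and the unbounded quantifier $\exists y$. In the *standard interpretation*, $\mathit{Ne}$ is inequality and $M_q(e,d)$ means $e\in q(d)$.

Every bounded formula has a positive form that is equivalent to it, under the standard interpretation, over every transitive class. To obtain it, push negations inward, replace $\neg K$ by the disjunction of the other kinds and $\neq$ by $\mathit{Ne}$, and replace $\exists y\in q(x)\,\psi$ by $\exists y\,(M_q(y,x)\wedge\psi)$.

**Lemma 5.** *There is a positive formula $\theta(x_0)$ with the following property. If $n$ is the Gödel number of a second-order sentence $\varphi$, then $\theta(n)$ is true in $\mathcal O$ iff $\varphi$ has a model of accessible cardinality. In that case, $\theta(n)$ is true in some transitive set containing $n$.*

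*Proof.* For a set $D$ containing the numerals, consider the many-sorted structure $(D,\mathcal P(D),\dots,\mathcal P^k(D))$ with membership, and with the numerals, their zero and their successor function distinguished. For a suitable fixed $k$, one first-order formula $\xi(x_0)$ says in all these structures that the sentence with number $x_0$ has a model whose domain is a subset of $D$. This is the usual definition of satisfaction in higher-order logic (see [13]). With Kuratowski pairs, it takes only a bounded number of power sets to code finite sequences over $D$, relations, assignments, and sets of pairs of a formula and an assignment.

Let $\theta$ be $\exists b_0\dots\exists b_k\,\theta_0$, where $\theta_0$ is the positive form of a bounded formula stating two things.

First, the $b_j$ are blocks, and $\mathsf{in}(b_{j+1})$ contains a $\mathsf{Sub}$ object with base $b_j$, for each $j<k$. It then contains all of them. Put $D_0=\mathsf{in}(b_0)$. Let $D_{j+1}$ consist of the $\mathsf{Sub}$ objects $e\in\mathsf{in}(b_{j+1})$ with base $b_j$ and $\mathsf{in}(e)\subseteq D_j$. These sets have bounded definitions, and $e\mapsto\mathsf{in}(e)$ is a bijection from $D_{j+1}$ onto $\mathcal P(D_j)$.

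Second, $\xi(x_0)$ holds over $D_0,\dots,D_k$.

Every block with key $0$ belongs to a $\mathsf{Fam}$ object whose base is a $\mathsf{Nat}$ block. So such sequences $b_0,\dots,b_k$ exist with $b_0$ of any block size, and Lemma 4 gives the equivalence. For the last statement, close $\{n,b_0,\dots,b_k\}$ under components. ∎

Tests will give us equality and universal quantification over components. They will not give us membership or inequality directly. For our objects, these can be recovered by recursion, since a component can be recognised by excluding its alternatives.

We write $y\notin q(x)$ for $\forall z\in q(x)\,\mathit{Ne}(z,y)$. A term $\mathsf{key}\,x$ or $\mathsf{base}\,x$ inside an atom abbreviates a bounded universal quantifier. The predicates $\mathsf{Num}$, $\mathsf{Block}$ and $\mathsf{Has}_q$ are the disjunctions of the kinds of numerals, of blocks, and of objects with a $q$-component, where $q\in\{\mathsf{key},\mathsf{base}\}$. Each of $\mathit{Ne}$ and the $M_q$ receives a positive formula with free variables $u,v$:

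$$\begin{aligned}
\delta_{\mathit{Ne}}={}&\bigvee_{K\ne K'}\big(K(u)\wedge K'(v)\big)\ \vee\\
&\bigvee_q\exists z\,\big[(M_q(z,u)\wedge z\notin q(v))\vee(M_q(z,v)\wedge z\notin q(u))\big],\\[2pt]
\delta_{M_q}={}&\mathsf{Has}_q(v)\wedge\forall z\in q(v)\ z=u\qquad(q\in\{\mathsf{key},\mathsf{base}\}),\\[2pt]
\delta_{M_{\mathsf{out}}}={}&\mathsf{Sub}(v)\wedge M_{\mathsf{in}}(u,\mathsf{base}\,v)\wedge u\notin\mathsf{in}(v),\\[2pt]
\delta_{M_{\mathsf{in}}}={}&[\mathsf{Block}(v)\wedge\mathsf{Num}(u)]\\
&\vee[\mathsf{Sub}(v)\wedge M_{\mathsf{in}}(u,\mathsf{base}\,v)\wedge u\notin\mathsf{out}(v)]\\
&\vee[\mathsf{Pow}(v)\wedge\mathsf{Sub}(u)\wedge M_{\mathsf{in}}(\mathsf{base}\,u,\mathsf{base}\,v)]\\
&\vee[\mathsf{Fam}(v)\wedge\mathsf{Block}(u)\wedge M_{\mathsf{in}}(\mathsf{key}\,u,\mathsf{base}\,v)\\
&\qquad\wedge\forall z\in\mathsf{in}(v)\,(z=u\vee\mathit{Ne}(\mathsf{key}\,z,\mathsf{key}\,u))].
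\end{aligned}$$

**Lemma 6.** *Under the standard interpretation, the implications $P(u,v)\to\delta_P(u,v)$ hold in every transitive class. Conversely, any interpretation of $\mathit{Ne}$ and the $M_q$ on $\mathcal O$ that satisfies these implications is contained in the standard one.*

*Proof.* The first statement is immediate from Definition 4. For the second, we show by induction on the rank of $d$ that $M_q(e,d)$ implies $e\in q(d)$, and that $\mathit{Ne}(d,d)$ is false.

The cases of $\mathsf{key}$, $\mathsf{base}$ and numerals in blocks are clear. The case of $\mathsf{Pow}$ follows from the induction hypothesis for the base of $d$.

Let $d$ be of kind $\mathsf{Sub}$, and let $M_{\mathsf{in}}(e,d)$ hold. By the induction hypothesis for the base, $e\in\mathsf{in}(d)\cup\mathsf{out}(d)$. If $e\in\mathsf{out}(d)$, then $\mathit{Ne}(e,e)$ holds, which is impossible because $e$ has smaller rank. The case of $M_{\mathsf{out}}$ is symmetric.

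Let $d$ be of kind $\mathsf{Fam}$, and let $M_{\mathsf{in}}(e,d)$ hold. By the induction hypothesis for the base, some $z\in\mathsf{in}(d)$ has the same key as $e$. This key has smaller rank than $d$, so it is not $\mathit{Ne}$-related to itself. Hence $z=e$.

Finally, $\mathit{Ne}(d,d)$ would give $q$ and $z$ with $M_q(z,d)$ and with $\mathit{Ne}(z',z)$ for all $z'\in q(d)$. As just shown, $z\in q(d)$. So $\mathit{Ne}(z,z)$ holds, contrary to the induction hypothesis. ∎

## 5. Beyond Semi-Decidability

We now construct a test ontology $\mathcal K$ that evaluates $\theta$. Its first part describes objects. Kinds are used as concept names, and $\mathsf{Obj}$ denotes their union. A further role $c$ leads from an element to a *copy* of it. Copies are needed because tests can only compare elements at distance two.

The ground axioms (O0) state the following.

- The kinds are disjoint, and $K\sqsubseteq\exists c.\top\sqcap\forall c.K$ holds for each kind $K$.
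- An element has no $q$-successor where the table of Definition 4 has a dash.
- It has a $\mathsf{key}$-successor and a $\mathsf{base}$-successor where the table requires one.
- All its successors along data roles have kinds that the table permits.
- $\mathsf{Block}\sqsubseteq\exists\mathsf{in}.\mathsf{Zero}$.

We add the following tests, where $q$ ranges over the data roles.

$$\begin{aligned}
&\text{(O1)}&\mathsf{Obj}\sqcap\mathop{\large\sqcap}_q\forall q.\exists c.Y_q&\sqsubseteq\exists c.\mathop{\large\sqcap}_q\forall q.Y_q\\
&\text{(O2)}&\mathsf{Block}\sqcap\forall c.\exists\mathsf{in}.Y&\sqsubseteq\exists\mathsf{in}.(\mathsf{Succ}\sqcap\forall\mathsf{key}.Y)\sqcup\exists\mathsf{in}.(\mathsf{Sub}\sqcap\forall c.Y)\\
&\text{(O3)}&\mathsf{Sub}\sqcap\forall\mathsf{base}.\exists\mathsf{in}.Y&\sqsubseteq\exists\mathsf{in}.\forall c.Y\sqcup\exists\mathsf{out}.\forall c.Y\\
&\text{(O4)}&\mathsf{Fam}\sqcap\forall\mathsf{base}.\exists\mathsf{in}.Y&\sqsubseteq\exists\mathsf{in}.\forall\mathsf{key}.Y\\
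&\text{(O5)}&\mathsf{Pow}\sqcap\forall\mathsf{base}.\exists\mathsf{in}.Y&\sqsubseteq\exists\mathsf{in}.(\mathsf{Sub}\sqcap\forall\mathsf{base}.Y\sqcap\forall\mathsf{in}.Z\sqcap\forall\mathsf{out}.\neg Z)
\end{aligned}$$

**Definition 6 (Representation).** In a model of (O0)–(O5), define the set $[d]$ of elements that *represent* an object $d$ by recursion. An element $m$ is in $[d]$ if it has the kind of $d$ and $q[m]\subseteq\bigcup_{e\in q(d)}[e]$ for every data role $q$.

This definition imposes only upper bounds on successors. The tests supply the matching lower bounds.

**Lemma 7.** *Let $m\in[d]$. Then:*

*(a) $c[m]$ meets $[d]$;*

*(b) $q[m]$ meets $[e]$ for every data role $q$ and every $e\in q(d)$;*

*(c) $m$ represents no other object.*

*Proof.* Item (a) follows by induction on rank, from (O1) with $Y_q=\bigcup_{e\in q(d)}[e]$.

Suppose that (b) holds for all objects of rank below $\alpha$. Then no element represents two of them, by the following induction. Let $m\in[d]\cap[d']$ and $e\in q(d)$. Some $q$-successor of $m$ lies in $[e]\cap[e']$ for some $e'\in q(d')$, so $e=e'$. Hence $q(d)\subseteq q(d')$, and by symmetry $d=d'$.

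It therefore suffices to prove (b) for $d$ of rank $\alpha$, assuming (b) and uniqueness below $\alpha$. For $\mathsf{key}$ and $\mathsf{base}$, it follows from (O0). Four cases remain.

- *Numerals in a block.* We show by induction on $n$ that every element of $\mathsf{Block}$ has an $\mathsf{in}$-successor in $[n]$. For $n=0$, use (O0). For the step, apply (O2) with $Y=[n]$. Its second disjunct is impossible, since every element of $\mathsf{Sub}$ has a copy in $\mathsf{Sub}$. The first gives a successor in $[n+1]$.
- *$d$ is of kind $\mathsf{Sub}$, with base $b$, and $e\in\mathsf{in}(b)$.* By the induction hypothesis for $b$, we can apply (O3) with $Y=[e]$. It gives $q\in\{\mathsf{in},\mathsf{out}\}$ and $m'\in q[m]$ with $c[m']\subseteq[e]$. Here $m'$ represents some $e'\in q(d)$, and (a) yields $e'=e$. Since $\mathsf{in}(d)$ and $\mathsf{out}(d)$ are disjoint, $q$ is the role for which $e\in q(d)$.
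- *$d$ is of kind $\mathsf{Fam}$, and $e\in\mathsf{in}(d)$ has key $h$.* Apply (O4) with $Y=[h]$. The resulting successor represents a member of $\mathsf{in}(d)$ with key $h$, and $e$ is the only such member.
- *$d$ is of kind $\mathsf{Pow}$, and $e\in\mathsf{in}(d)$ is a $\mathsf{Sub}$ object with base $b$.* Apply (O5) with $Y=[b]$ and $Z=\bigcup_{h\in\mathsf{in}(e)}[h]$. The resulting successor represents a $\mathsf{Sub}$ object $e'\in\mathsf{in}(d)$ with base $b$. By (b) for $e'$, we have $\mathsf{in}(e')\subseteq\mathsf{in}(e)$ and $\mathsf{out}(e')\cap\mathsf{in}(e)=\emptyset$. Hence $e'=e$. ∎

We also have to verify that an element represents an object at all. It suffices to look at pairs of its successors. For a kind $K$ and data roles $q,q'$, let $\chi_{K,q,q'}(u,v)$ be the positive form of the following bounded condition.

| $K$ | $(q,q')$ | condition |
|---|---|---|
| any | $(\mathsf{key},\mathsf{key})$, $(\mathsf{base},\mathsf{base})$ | $u=v$ |
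| $\mathsf{Sub}$ | $(\mathsf{in},\mathsf{base})$, $(\mathsf{out},\mathsf{base})$ | $u\in\mathsf{in}(v)$ |
| $\mathsf{Sub}$ | $(\mathsf{in},\mathsf{out})$ | $u\ne v$ |
| $\mathsf{Fam}$ | $(\mathsf{in},\mathsf{base})$ | $\mathsf{key}(u)\subseteq\mathsf{in}(v)$ |
| $\mathsf{Fam}$ | $(\mathsf{in},\mathsf{in})$ | $u=v$, or $u$ and $v$ have different keys |
| $\mathsf{Pow}$ | $(\mathsf{in},\mathsf{base})$ | $\mathsf{base}(u)\subseteq\mathsf{in}(v)$ |

In all other cases the condition is $u=u$. The components of every object of kind $K$ satisfy these conditions. There is also a converse.

> $(\ast)$ Let sets $q^*$ of objects be given, one for each data role, that respect the requirements of (O0) on data roles for the kind $K$. Suppose that $\chi_{K,q,q'}(e,e')$ holds for all $e\in q^*$ and $e'\in q'^*$. Then some object $d$ of kind $K$ has $q^*\subseteq q(d)$ for all $q$.

Indeed, the conditions make key and base unique. For $\mathsf{Sub}$, put the missing members of the base into $\mathsf{out}$. For $\mathsf{Fam}$, add a $\mathsf{Nat}$ block for each missing key. In the other cases, key and base determine $d$.

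The second part of $\mathcal K$ describes *assignments* of objects to variables. Let $\Phi$ be the finite set of subformulas of $\theta$, of the $\delta_P$, and of the $\chi_{K,q,q'}$. We use concept names $\mathsf{Start}$, $\mathsf{Asg}$ and $\mathsf{Tr}_\psi$ for $\psi\in\Phi$. We use roles $\mathsf{next}$, $\mathsf{down}$ and $a_x$ for each variable $x$ occurring in $\Phi$. The ground axioms (A0) are

$$\mathsf{Asg}\sqsubseteq\forall c.\mathsf{Asg}\sqcap\forall\mathsf{down}.\mathsf{Asg}\sqcap\mathop{\large\sqcap}_x(\exists a_x.\top\sqcap\forall a_x.\mathsf{Obj}),\qquad\mathsf{Tr}_\psi\sqsubseteq\mathsf{Asg},$$
$$\mathsf{Tr}_{\psi\wedge\psi'}\sqsubseteq\mathsf{Tr}_\psi\sqcap\mathsf{Tr}_{\psi'},\qquad\mathsf{Tr}_{\psi\vee\psi'}\sqsubseteq\mathsf{Tr}_\psi\sqcup\mathsf{Tr}_{\psi'},\qquad\mathsf{Tr}_{K(x)}\sqsubseteq\exists a_x.K .$$

To pass the values of a set $V$ of variables from one assignment to another, we use concept variables $G$ and $Y_x$ and the abbreviations
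$$\mathsf{Pre}_V=\forall\mathsf{down}.\exists c.G\sqcap\mathop{\large\sqcap}_{x\in V}\forall a_x.\exists c.Y_x,\qquad\mathsf{Post}_V=\forall\mathsf{down}.G\sqcap\mathop{\large\sqcap}_{x\in V}\forall a_x.Y_x .$$

The remaining axioms follow. In (A3), $P$ is $\mathit{Ne}$ or one of the $M_q$. In (A4), $\psi$ is $\forall y\in q(x)\,\psi'$. In (A5) and (A6), $\psi$ is $\exists y\,\psi'$. In these three axioms, $V$ is the set of free variables of $\psi$. Axiom (A7) is included for all $x,K,q,q'$.

$$\begin{aligned}
&\text{(A1)}\quad\mathsf{Asg}\sqcap\mathsf{Pre}_\emptyset\sqsubseteq\exists c.\mathsf{Post}_\emptyset\\
&\text{(A2)}\quad\mathsf{Tr}_{x=y}\sqcap\forall a_x.\exists c.Y\sqsubseteq\exists a_y.\forall c.Y\\
&\text{(A3)}\quad\mathsf{Tr}_{P(x,y)}\sqcap\mathsf{Pre}_{\{x,y\}}\sqsubseteq\exists\mathsf{next}.(\mathsf{Tr}_{\delta_P}\sqcap\mathsf{Post}_\emptyset\sqcap\forall a_u.Y_x\sqcap\forall a_v.Y_y)\\
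&\text{(A4)}\quad\mathsf{Tr}_\psi\sqcap\mathsf{Pre}_V\sqcap\forall a_x.\exists q.Z\sqsubseteq\exists\mathsf{next}.(\mathsf{Tr}_{\psi'}\sqcap\mathsf{Post}_V\sqcap\forall a_y.Z)\\
&\text{(A5)}\quad\mathsf{Tr}_\psi\sqcap\mathsf{Pre}_V\sqsubseteq\exists\mathsf{next}.(\mathsf{Tr}_{\psi'}\sqcap\mathsf{Post}_V)\\
&\text{(A6)}\quad\mathsf{Tr}_{\psi'}\sqcap\mathsf{Pre}_V\sqsubseteq\exists c.\big(\mathsf{Tr}_{\psi'}\sqcap\mathsf{Post}_V\sqcap(\forall c.X\sqcup\forall c.\neg X)\sqcap(\forall a_y.Z\sqcup\forall a_y.\neg Z)\big)\\
&\text{(A7)}\quad\mathsf{Asg}\sqcap\forall a_x.(K\sqcap\exists q.Y\sqcap\exists q'.Z)\sqsubseteq\exists\mathsf{down}.(\mathsf{Tr}_{\chi_{K,q,q'}}\sqcap\forall a_u.Y\sqcap\forall a_v.Z)\\
&\text{(A8)}\quad\mathsf{Start}\sqcap\forall a_{x_0}.\exists c.Y\sqsubseteq\exists\mathsf{next}.(\mathsf{Asg}\sqcap\forall\mathsf{down}.G\sqcap\forall c.\neg G)\\
&\hspace{13em}\sqcup\exists\mathsf{next}.(\mathsf{Tr}_\theta\sqcap\forall\mathsf{down}.G\sqcap\forall a_{x_0}.Y)
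\end{aligned}$$

All of these are tests. In particular, no role is used twice in the universal restrictions of one disjunct. Axiom (A6) adapts the descent of Example 1 to produce a single witness. Axiom (A7) checks that this witness represents an object. That check may need further witnesses, and (A8) is an induction principle that makes the recursion end.

Put $\mathsf{Num}_0=\mathsf{Zero}$ and $\mathsf{Num}_{n+1}=\mathsf{Succ}\sqcap\forall\mathsf{key}.\mathsf{Num}_n$. By (O0), the extension of $\mathsf{Num}_n$ is $[n]$. Let
$$S_n=\mathsf{Start}\sqcap\forall a_{x_0}.\mathsf{Num}_n .$$

**Lemma 8.** *If $S_n$ is satisfiable w.r.t. $\mathcal K$, then $\theta(n)$ is true in $\mathcal O$.*

*Proof.* Fix a model of $\mathcal K$ in which $S_n$ is nonempty. For ordinals $\alpha$, define
$$H_\alpha=\{g\in\mathsf{Asg}\mid\mathsf{down}[g]\subseteq H_{<\alpha}\},\qquad H_{<\alpha}=\bigcup_{\beta<\alpha}H_\beta .$$
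By induction on $\alpha$, using (A1) with $G=H_{<\alpha}$, every element of $H_\alpha$ has a copy in $H_\alpha$.

Let $\sigma$ map variables to objects. Say that $g$ *codes* $(\alpha,\sigma)$ *on* $V$ if $g\in H_\alpha$ and $a_x[g]\subseteq[\sigma(x)]$ for all $x\in V$. Take the values $G=H_{<\alpha}$ and $Y_x=[\sigma(x)]$. By Lemma 7(a), every such $g$ satisfies $\mathsf{Pre}_V$. Conversely, every assignment that satisfies $\mathsf{Post}_V$ codes $(\alpha,\sigma)$ on $V$. We use these values whenever we apply (A3)–(A6).

We prove the following two statements by induction on $\alpha$.

(i) If $g\in H_\alpha$ and $a_x[g]=\{m\}$, then $m$ represents an object.

(ii) If $g\in\mathsf{Tr}_\psi$ codes $(\alpha,\sigma)$ on the free variables of $\psi$, then $\psi$ is true under $\sigma$ in the standard interpretation.

*Proof of (i).* Let $m$ have kind $K$. Take data roles $q,q'$ and successors $m_1\in q[m]$ and $m_2\in q'[m]$. Axiom (A7), with $Y=\{m_1\}$ and $Z=\{m_2\}$, gives $\beta<\alpha$ and $g'\in H_\beta\cap\mathsf{Tr}_{\chi_{K,q,q'}}$ with $a_u[g']=\{m_1\}$ and $a_v[g']=\{m_2\}$.

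By (i) for $\beta$, the elements $m_1$ and $m_2$ represent objects $e_1$ and $e_2$, which are unique by Lemma 7(c). By (ii) for $\beta$, the formula $\chi_{K,q,q'}(e_1,e_2)$ is true. So $(\ast)$ applies to the sets $q^*$ of objects represented by members of $q[m]$. It gives an object $d$ with $m\in[d]$.

*Proof of (ii).* Interpret $\mathit{Ne}$ and the $M_q$ provisionally, as follows: $P(e,e')$ holds if some element of $\mathsf{Tr}_{\delta_P}$ codes $(\alpha,\{u\mapsto e,v\mapsto e'\})$ on $\{u,v\}$. We first prove (ii) for this interpretation, by induction on $\psi$.

- For $K(x)$, conjunctions and disjunctions, use (A0).
- For $P(x,y)$, use (A3).
- For $x=y$, apply (A2) with $Y=[\sigma(x)]$. It gives an element of $[\sigma(y)]$ all of whose copies lie in $[\sigma(x)]$. By Lemma 7(a) and (c), $\sigma(x)=\sigma(y)$.
- For $\forall y\in q(x)\,\psi'$, take any $e\in q(\sigma(x))$. By Lemma 7(b), axiom (A4) applies with $Z=[e]$. It gives an element of $\mathsf{Tr}_{\psi'}$ that codes $(\alpha,\sigma[y\mapsto e])$ on $V\cup\{y\}$.

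It remains to treat $\exists y\,\psi'$. Let $\mathcal C$ be the set of elements of $\mathsf{Tr}_{\psi'}$ that code $(\alpha,\sigma)$ on $V$. By (A5), $\mathcal C\ne\emptyset$. By (A6), for each $g'\in\mathcal C$ and all sets $X$ and $Z$, there is a $g''\in c[g']\cap\mathcal C$ such that $X$ does not split $c[g'']$ and $Z$ does not split $a_y[g'']$.

Choose $g'\in\mathcal C$ with $\kappa=|c[g']\cap\mathcal C|$ minimal. Then $\kappa\ge1$. The $\kappa$ sets $c[g'']$, for $g''\in c[g']\cap\mathcal C$, have at least $\kappa$ elements each, and no $X$ splits all of them. By Lemma 1, $\kappa=1$.

The unique $g''$ is thus the witness for every $Z$, so the nonempty set $a_y[g'']$ is a singleton. By (i), its member represents an object $e$. Hence $g''$ codes $(\alpha,\sigma[y\mapsto e])$ on $V\cup\{y\}$, and $\psi'$ is true under $\sigma[y\mapsto e]$.

This completes the induction on $\psi$. Applied to the formulas $\delta_P$, it shows that the provisional interpretation satisfies $P(u,v)\to\delta_P(u,v)$. By Lemma 6, it is contained in the standard interpretation. Since $\psi$ is positive, (ii) follows.

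Finally, apply (A8) at an element of $S_n$, with $Y=[n]$ and $G=\bigcup_\alpha H_\alpha$. An assignment whose $\mathsf{down}$-successors lie in $G$ is itself in some $H_\alpha$, and so has a copy in $G$. This excludes the first disjunct. The second gives an element of $\mathsf{Tr}_\theta$ that codes $(\alpha,\{x_0\mapsto n\})$ for some $\alpha$. By (ii), $\theta(n)$ is true. ∎

**Lemma 9.** *If $\theta(n)$ is true in a transitive set $\mathcal V$ containing $n$, then $S_n$ is satisfiable w.r.t. $\mathcal K$.*

*Proof.* Let $\mathcal V_\alpha$ be the set of members of $\mathcal V$ of rank below $\alpha$, and choose $\alpha_0$ with $\mathcal V_{\alpha_0}=\mathcal V$. For $\alpha\ge1$, the set $\mathcal V_\alpha$ is transitive and contains $0$.

The domain consists of $\mathcal V$, one element of $\mathsf{Start}$, and the assignments $(\alpha,\sigma)$, where $1\le\alpha\le\alpha_0$ and $\sigma$ maps the variables of $\Phi$ into $\mathcal V_\alpha$. We call $\alpha$ the *level* of the assignment. The role $c$ is the identity, and objects have their own kinds and components. Then (O0)–(O5) hold by Definition 4.

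The assignment $(\alpha,\sigma)$ has the single $a_x$-successor $\sigma(x)$. Its $\mathsf{next}$-successors are all assignments of level $\alpha$, and its $\mathsf{down}$-successors are all assignments of smaller level. It belongs to $\mathsf{Tr}_\psi$ iff $\psi$ is true in $\mathcal V_\alpha$ under $\sigma$. The start element has the single $a_{x_0}$-successor $n$, and all assignments as $\mathsf{next}$-successors. It belongs to $S_n$.

Axioms (A0) and (A2) are clear. If $(\alpha,\sigma)$ satisfies $\mathsf{Pre}_V$, then every assignment of level $\alpha$ that agrees with $\sigma$ on $V$ satisfies $\mathsf{Post}_V$. This gives (A4) and (A5), and, with Lemma 6, also (A3). In (A1) and (A6), the assignment is its own witness.

For (A7), let $\beta<\alpha$ be the rank of $\sigma(x)$. The two components in question lie in $\mathcal V_\beta$ and satisfy $\chi_{K,q,q'}$ there. So some assignment of level $\beta$ is a witness.

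For (A8), suppose that the first disjunct fails. By induction on the level, $G$ then contains all assignments. Any assignment $(\alpha_0,\sigma)$ with $\sigma(x_0)=n$ witnesses the second disjunct. ∎

We can now put the parts together.

**Theorem 2.** *There are a finite ground $\mathcal{ALC}$ ontology $\mathcal T$, with $r$ as the only role, and a computable map from second-order sentences $\varphi$ to ground $\mathcal{ALC}$ concepts $C_\varphi$, such that*
$$\mathcal T\cup\{\mu\}\models^2C_\varphi\sqsubseteq\bot\quad\Longleftrightarrow\quad\varphi\text{ has no model of accessible cardinality.}$$

*Proof.* Let $n$ be the Gödel number of $\varphi$. By Lemmas 5, 8 and 9, $S_n$ is satisfiable w.r.t. $\mathcal K$ iff $\varphi$ has a model of accessible cardinality. The test ontology $\mathcal K$ does not depend on $\varphi$. Apply Theorem 1 to it, and let $C_\varphi$ be the translation of $S_n$. ∎

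Let $\mathrm{Ent}$ be the set of ground $\mathcal{ALC}$ axioms $\alpha$ with $\mathcal T\cup\{\mu\}\models^2\alpha$.

**Corollary 1.** *The set $\mathrm{Ent}$ is not definable in $k$-th order arithmetic for any $k$. In particular, neither $\mathrm{Ent}$ nor its complement is semi-decidable. Moreover, there is a ground axiom whose membership in $\mathrm{Ent}$ is equivalent, in ZFC, to the continuum hypothesis.*

*Proof.* Given a sentence $\zeta$ of $k$-th order arithmetic, one can compute a second-order sentence that characterises $(\mathbb N,\mathcal P(\mathbb N),\dots,\mathcal P^{k-1}(\mathbb N))$ up to isomorphism and asserts $\neg\zeta$. This structure has accessible cardinality. So truth in $k$-th order arithmetic many-one reduces to $\mathrm{Ent}$, and Tarski's undefinability theorem applies. The continuum hypothesis is a sentence of third-order arithmetic. ∎

**Corollary 2.** *Assume that there is no inaccessible cardinal. Then $\mathrm{Ent}$, second-order entailment from arbitrary finite $\mathcal{ALCX}$ ontologies, and validity in second-order logic are many-one equivalent.*

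*Proof.* The first problem is a special case of the second. The second reduces to the third by the standard translation. The third reduces to the first by $\varphi\mapsto(C_{\neg\varphi}\sqsubseteq\bot)$. ∎

The assumption of Corollary 2 is consistent with ZFC if ZFC is consistent. In that case, ZFC cannot prove that reasoning with $\mu$ is easier than second-order logic.

**Corollary 3.** *For every recursively enumerable set $H$ of ground $\mathcal{SROIQ}$ concepts, there is an $\alpha\in\mathrm{Ent}$ with $\mathcal T\cup\{\mu\}\not\models^*_H\alpha$.*

*Proof.* The ground $\mathcal{ALC}$ consequences under $\models^*_H$ belong to $\mathrm{Ent}$. They form a recursively enumerable set, by the completeness theorem for first-order logic. By Corollary 1, they cannot exhaust $\mathrm{Ent}$. ∎

## 6. Conclusions and Outlook

We have shown that the McKinsey axiom, added to one fixed $\mathcal{ALC}$ ontology, encodes second-order logic over all structures of accessible cardinality. In modal terms, this is a lower bound for global consequence over the frames of $\Box\Diamond p\to\Diamond\Box p$, with a fixed premise. It contrasts with Fine's theorem that validity over the same frames is decidable.

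For the search for decidable DLs outside first-order logic, the result excludes the most obvious syntactic restrictions. It is not enough to allow only one role, one variable and one non-ground axiom, even if the variable occurs only at depth two. Nor can the gap between the two semantics be closed by substituting $\mathcal{SROIQ}$ concepts for the variable. A semi-decidable fragment has to exclude $\mu$ or to restrict the ground axioms, as the $\mathcal{EL}$ fragments of [8] do.

Two questions remain. The objects of Section 4 reach exactly the accessible cardinals, and we do not know whether $\mathrm{Ent}$ is equivalent to second-order validity when an inaccessible cardinal exists. It would also be useful to know which other second-order axioms simulate all tests, since Section 5 applies unchanged to each of them.
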